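# Lock-In and Unbounded Efficacy of Self-Labeled In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian mixture model of in-context learning (ICL) of Lin & Lee (2024), randomly labeled demonstrations have *bounded efficacy*: the inputs retrieve a pretrained skill, and the model then loses it by learning the wrong labels. We ask what happens when the model labels the demonstrations itself. In the limit of narrow task groups, a correctly retrieved skill is kept forever, but the model can also lock into a wrong one.

We determine the probability of success under sampled labels. Suppose that each example is weakly informative and that labels carry $\rho$ times as much information as inputs. A skill of pretraining frequency $\pi$ is then retrieved with probability one if $\rho<1$, and with probability $\pi^{(\rho-1)/(\rho+1)+o(1)}$ if $\rho>1$. The error is uniform in $\pi$, the dimension, and the number of task groups. Finally, we give a black-box labeling scheme that finds and keeps the correct skill at any value of $\rho$, without a single true label.

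## 1 Introduction

ICL can retrieve a pretrained skill or learn a new one (Pan et al., 2023). Retrieval can work even with random labels (Min et al., 2022; Lyu et al., 2023). Lin & Lee (2024) explain this with a pretraining model in which every task group has its own input distribution, so that inputs alone point to a skill. They also show that the benefit is temporary, because task learning eventually fits the biased labels.

A user without true labels has another option: let the model label each new input and append the pair to the prompt. By the model's own standards, these labels have no bias. This raises two questions. *Does self-labeling escape bounded efficacy? How often does it retrieve the right skill?*

**A Model of Self-Labeled ICL.** We keep the pretraining distribution and Bayes-optimal predictor of Lin & Lee (2024). Inputs come from a target group $\alpha$, and labels come from the predictor. Each demonstration therefore contains real evidence in its input and self-confirming evidence in its label. See Sec. 3.

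**Analysis.** We show that the posterior generically locks into one group, and we identify the groups that can capture it. We then show that lock-in on the target survives task learning over an infinite horizon. In the tetrahedron setting of Lin & Lee (2024), lock-in on a wrong group survives as well. See Sec. 4.

**Two Main Results.**

- **A power law for retrieval (Sec. 5).** With sampled labels and weakly informative examples, the success probability is
$$\pi_\alpha^{\max\{\theta,0\}+o(1)},\qquad \theta=\frac{\text{label information}-\text{input information}}{\text{label information}+\text{input information}}.$$
This holds for every arrangement of groups whose input means and regression vectors are congruent, and for random high-dimensional priors. The rest of the prior does not matter.
- **Unbounded efficacy without labels (Sec. 6).** A search over one constant label, followed by self-labeling, drives the risk to zero uniformly over all later prompt lengths. It needs only the model's predictions.

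## 2 Related Work

**ICL without True Labels.** Our starting point is Theorem 6.1 and Lemma 6.2 of Lin & Lee (2024), where the labels follow a fixed rule. Chen et al. (2023) and Agarwal et al. (2024) study model-generated demonstrations empirically. Liu & Yang (2026) analyze Transformers that combine labeled and unlabeled examples. Qiu et al. (2026) explain self-improvement as maximizing a product of label probabilities, which they assume is independent of the order of the examples. That assumption generally fails when inputs carry information about the task.

**Learning from One's Own Outputs.** Updating on sampled labels goes back at least to Agrawala (1970). Ortega et al. (2021) describe the delusions of sequence models that treat their outputs as evidence. When all data are self-generated, the posterior is a martingale (Fong et al., 2023; Falck et al., 2024). This gives success probability $\pi_\alpha$, the endpoint $\theta=1$ of our law.

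**Misspecified Bayesian Learning.** Our traps are analogues of Berk–Nash equilibria (Esponda & Pouzo, 2016). Their local stability is of the kind studied by Bohren & Hauser (2021) and Frick et al. (2023). Using powers of likelihood ratios as supermartingales is classical in ruin theory and central to Frick et al. (2023). Li & Jiao (2025) similarly track the reciprocal of a posterior weight in guided diffusions.

To our knowledge, the retrieval probability of self-labeled ICL has not been computed before. Our key estimate shows that one power of the target's weight is nearly a martingale on the *whole* simplex, uniformly in the number of groups.

## 3 Pretraining and Labeling Model

### 3.1 Data Generative Model

**Assumption 1 (Pretraining Data).** A task $(\mu,w)\in\mathbb R^d\times\mathbb R^d$ is drawn from
$$\sum_{m=1}^M\pi_m\,\mathcal N(\mu_m,\sigma^2I)\otimes\mathcal N(w_m,\sigma^2I).$$
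Its examples are i.i.d. with $x\sim\mathcal N(\mu,\sigma_x^2I)$ and $y\mid x\sim\mathcal N(\langle w,x\rangle,\sigma_y^2)$. Here $M\ge2$ and $\pi_m>0$. The $\mu_m$ are distinct unit vectors, and so are the $w_m$.

This is the model of Lin & Lee (2024), with their default choice of equal task noises for $\mu$ and $w$.

**Assumption 2 (In-Context Inputs).** The inputs $x_1,x_2,\ldots$ are i.i.d. $\mathcal N(\mu_\alpha,\sigma_x^2I)$, and the target function is $w_\alpha$. We write $\Sigma=\mathbb E[xx^\top]=\sigma_x^2I+\mu_\alpha\mu_\alpha^\top$.

### 3.2 Bayes-Optimal Next-Token Predictor

Let $S_k=(x_1,y_1,\ldots,x_k,y_k)$, and let $\oplus$ denote appending a query. Put
$$G_k=\sum_{i\le k}x_ix_i^\top,\qquad b_k=\sum_{i\le k}x_iy_i,\qquad A_k=(I+\sigma^2G_k/\sigma_y^2)^{-1}.$$

**Lemma 3.1 (Posterior; Lin & Lee, 2024, Lemma 4.1, rearranged).** Given $S_k$ and group $m$, the posterior of $w$ is $\mathcal N(\tilde w_{m,k},\sigma^2A_k)$, where $\tilde w_{m,k}=A_k(w_m+\sigma^2b_k/\sigma_y^2)$. The group weights after $S_k$ and after $S_{k-1}\oplus x_k$ are, respectively,
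$$p_m(k)\propto\pi_me^{X_{m,k}+Y_{m,k}},\qquad \tilde\pi_{m,k}\propto\pi_me^{X_{m,k}+Y_{m,k-1}},$$
where
$$X_{m,k}=\frac{\langle\mu_m,\sum_{i\le k}x_i\rangle}{\sigma_x^2+k\sigma^2},\qquad Y_{m,k}=\frac{\langle w_m,A_k(b_k-G_kw_m/2)\rangle}{\sigma_y^2}.$$

These formulas also hold at $\sigma=0$. The predictive distribution of $y_k$ is
$$\sum_m\tilde\pi_{m,k}\,\mathcal N(\langle\tilde w_{m,k-1},x_k\rangle,s_k^2),\qquad s_k^2=\sigma_y^2+\sigma^2x_k^\top A_{k-1}x_k.\tag{1}$$
Its mean is the prediction $\mathcal F^*(S_{k-1}\oplus x_k)=\langle\hat w_k,x_k\rangle$, where $\hat w_k=\sum_m\tilde\pi_{m,k}\tilde w_{m,k-1}$.

### 3.3 Labeling Rules

We consider two self-labeling rules:

- **Sampling** draws $y_k$ from (1).
- **Greedy labeling** sets $y_k=\mathcal F^*(S_{k-1}\oplus x_k)$.

For comparison, take i.i.d. centered labels that are independent of the inputs. For every $\sigma>0$, Lemma 3.1 and the law of large numbers give $\hat w_k\to0$. The skill is lost almost surely, which is the bounded efficacy phenomenon.

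## 4 Self-Labeling and Lock-In

### 4.1 Traps

For $j\ne m$ and $t\ge0$, define
$$g_{jm}(t)=\frac{\langle\mu_j-\mu_m,\mu_\alpha\rangle}{\sigma_x^2+t}-\frac12(w_j-w_m)^\top\Sigma(\sigma_y^2I+t\Sigma)^{-1}(w_j-w_m).$$
This is the average evidence per example for $j$ against $m$ after $t/\sigma^2$ examples, when the inputs come from $\alpha$ and the labels from $w_m$.

We call $m$ a **trap** if $g_{jm}(0)<0$ for all $j\neq m$. It is a **permanent trap** if $g_{jm}(t)<0$ for all $j\ne m$ and all $t\ge0$. The target $\alpha$ is always a permanent trap, since both terms are then negative.

**Theorem 4.1 (Lock-In).** Let $\sigma=0$, use either rule, and put $q_m=P(p_m(k)\to1)$.

(a) If $m$ is a trap, then $q_m>0$, and $p_m(k)$ converges almost surely to $0$ or $1$.

(b) If no $g_{jm}(0)$ vanishes, then $\sum_{m\text{ a trap}}q_m=1$. In particular, $q_\alpha=1$ exactly when $\alpha$ is the only trap.

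See Appendix B for the proof.

### 4.2 Lock-In Survives Task Learning

At $\sigma=0$ there is no task learning. The next theorem restores it.

**Theorem 4.2 (Lasting Retrieval).** Use either rule, and let $m$ be a permanent trap. For every sufficiently small $\gamma>0$,
$$\lim_{n\to\infty}\ \limsup_{\sigma\downarrow0}\ \Big|P\Big(\sup_{k>n}\|\hat w_k-w_m\|\le\gamma\Big)-q_m\Big|=0.$$
See Appendix C for the proof.

The supremum includes $k\gg\sigma^{-2}$, where task learning dominates. Thus $q_\alpha$ is the probability of retrieving the target and keeping it forever. With centered random labels, the corresponding probability is zero.

**Remark 4.3 (Permanent Errors).** Suppose $w_j=\mu_j$ for all $j$ and $\sigma_y\le\sigma_x^2$. Then every nearest neighbor $m$ of $\alpha$ is a permanent trap. For $j\ne\alpha$, the first term of $g_{jm}$ is nonpositive. For $j=\alpha$, it equals $\|\mu_\alpha-\mu_m\|^2/(2(\sigma_x^2+t))$, while
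$$\Sigma(\sigma_y^2I+t\Sigma)^{-1}\succeq I/(\sigma_x^2+t).$$
This inequality is strict along $\mu_\alpha$, which is not orthogonal to $\mu_\alpha-\mu_m$.

In the tetrahedron and orthonormal priors of Lin & Lee (2024), with $\sigma_x=\sigma_y=1$, every group is therefore a permanent trap. Infinitely many real inputs do not undo a wrong lock-in.

## 5 A Power Law for Task Retrieval

### 5.1 Bounds for Every Prior

For a probability vector $p$ with $p_\alpha<1$, define
$$I_x(p)=\frac{\|\sum_mp_m\mu_m-\mu_\alpha\|^2}{\sigma_x^2},\qquad I_y(p)=\frac{\sigma_x^2\|\sum_mp_mw_m-w_\alpha\|^2}{\sigma_y^2}.$$
To leading order, these measure how well one input and one true label distinguish $\alpha$ from the mixture $p$. Let $\theta_-$ and $\theta_+$ be the infimum and supremum of
$$\theta(p)=\frac{I_y(p)-I_x(p)}{I_y(p)+I_x(p)}.$$
The signal strength of one example is $h=\max\{1/\sigma_x,\ \sigma_x/\sigma_y\}$.

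**Theorem 5.1 (Retrieval Probability).** Under sampling, $q_\alpha\ge\pi_\alpha$. Moreover, there is an absolute constant $C$ such that
$$\pi_\alpha^{\max\{\theta_++Ch,\,0\}}\ \le\ q_\alpha\ \le\ \pi_\alpha^{\max\{\theta_--Ch,\,0\}}.$$

**Corollary 5.2 (Power Law).** Let $\rho=\sigma_x^4/\sigma_y^2$ and $\theta=(\rho-1)/(\rho+1)$.

(a) If $w_m=Q\mu_m$ for all $m$ and some orthogonal matrix $Q$, then
$$q_\alpha=\pi_\alpha^{\max\{\theta+O(h),\,0\}}.$$

(b) If all $\mu_m$ and $w_m$ are independent and uniform on the sphere, then with probability at least $1-2/M^2$ the same formula holds with error $O\big(h+\sqrt{(\log M)/d}\big)$.

The implied constants are absolute. See Appendix D for both proofs.

Any fixed $\rho$ is compatible with $h\to0$, by taking $\sigma_x$ large and $\sigma_y=\sigma_x^2/\sqrt\rho$. In this limit there is a phase transition at $\rho=1$. Below it, even an arbitrarily rare skill is retrieved almost surely. Above it, rare skills are usually missed. At $\rho=3$, a skill of frequency $1/100$ is retrieved with probability $1/10$, whether it has one competitor or a million.

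### 5.2 Greedy Labels and Zero Labels

Sampling is never worse than drawing a group from the prior. Greedy labeling can be much worse.

**Proposition 5.3 (Greedy Labeling).** Let $M=2$ and $w_m=\mu_m$, and fix $\rho>1$ and $0<\lambda<\rho-1$. For all sufficiently large $\sigma_x$, greedy labeling has $q_\alpha=O(\pi_\alpha^\lambda)$ as $\pi_\alpha\to0$. In particular, $q_\alpha=o(\pi_\alpha)$ if $\rho>2$. See Appendix D for the proof.

Both rules can also retrieve worse than meaningless labels. Put $c_m=\langle w_m,\mu_\alpha\rangle$ and
$$\Phi_m(c)=\frac{\sigma_y^2\|\mu_m-\mu_\alpha\|^2}{2\sigma_x^2}+\frac{(c-c_m)^2}{2}.$$
By (8) in Appendix E, a long prompt with constant label $c$ retrieves a minimizer of $\Phi_m(c)$ before task learning begins. If $w_m=\mu_m$ and $\sigma_y\ge\sigma_x$, then for $m\ne\alpha$,
$$\Phi_m(0)-\Phi_\alpha(0)=(1-c_m)\Big(\frac{\sigma_y^2}{\sigma_x^2}-\frac{1+c_m}{2}\Big)>0.$$
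In this setting, zero labels find the target and later lose it. Self-generated labels keep the target but may never find it.

## 6 Unbounded Efficacy without Labels

Zero labels can retrieve the wrong group in other settings. However, the constant $c_\alpha\in[-1,1]$ always works, and it is the unique zero of $\min_m\Phi_m$. The following scheme locates it using predictions alone.

**Constant-Label Sweep.** Take $n$ inputs and the grid $u_l=-1+2l/n$, $0\le l\le n$.

1. For each grid value $u$, form $S^u=(x_1,u,\ldots,x_n,u)$ and compute $f(u)=\frac1n\sum_{i\le n}\mathcal F^*(S^u\oplus x_i)$.
2. Let $\hat u=u_l$, where $l$ minimizes $H_l=\frac2n\sum_{i<l}(u_i-f(u_i))$.
3. Start the prompt with $S^{\hat u}$, and label all further inputs greedily.

**Theorem 6.1 (Unbounded Efficacy).** Fix any centers, weights, $\sigma_x$ and $\sigma_y$ in Assumption 1. If $n\to\infty$ and $n\sigma\to0$, the sweep satisfies $\sup_{k>n}\|\hat w_k-w_\alpha\|\to0$ in probability, and
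$$\sup_{k>n}\ \mathbb E\big(\mathcal F^*(S_{k-1}\oplus x_k)-\langle w_\alpha,x_k\rangle\big)^2\to0.$$
See Appendix E for the proof.

Step 2 combines the idea behind Tweedie's formula (Efron, 2011) with thermodynamic integration (Gelman & Meng, 1998). Integrating the residual recovers, asymptotically and up to an affine change, the joint log-likelihood of the prompt. This includes the likelihood of the *inputs*, although the model was trained only to predict labels. It is this term that separates the target from the other traps.

## 7 Conclusion

Bounded efficacy is not inherent to ICL without labels. Self-labeling removes it at the price of lock-in, whose probability obeys a power law. A one-dimensional search removes the wrong lock-ins as well.

Our results have four limitations:

1. They concern small task noise and use the unit norms of the centers.
2. The bounds of Theorem 5.1 meet only for weak signals and nearly congruent geometry.
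3. We do not follow non-permanent traps through task learning.
4. We analyze the Bayes-optimal predictor and report no experiments. Constant labels can derail small language models (Liu, 2026), so the sweep may need adaptation in practice.

## References

- Agarwal, R., et al. Many-shot in-context learning. *NeurIPS*, 2024.
- Agrawala, A. K. Learning with a probabilistic teacher. *IEEE Trans. Inf. Theory*, 1970.
- Bohren, J. A. and Hauser, D. N. Learning with heterogeneous misspecified models: Characterization and robustness. *Econometrica*, 2021.
- Chen, W.-L., et al. Self-ICL: Zero-shot in-context learning with self-generated demonstrations. *EMNLP*, 2023.
- Chow, Y. S. A martingale inequality and the law of large numbers. *Proc. AMS*, 1960.
- Efron, B. Tweedie's formula and selection bias. *JASA*, 2011.
- Esponda, I. and Pouzo, D. Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 2016.
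- Falck, F., Wang, Z., and Holmes, C. Is in-context learning in large language models Bayesian? A martingale perspective. *ICML*, 2024.
- Fong, E., Holmes, C., and Walker, S. G. Martingale posterior distributions. *JRSS B*, 2023.
- Frick, M., Iijima, R., and Ishii, Y. Belief convergence under misspecified learning: A martingale approach. *Rev. Econ. Stud.*, 2023.
- Gelman, A. and Meng, X.-L. Simulating normalizing constants: From importance sampling to bridge sampling to path sampling. *Statistical Science*, 1998.
- Li, G. and Jiao, Y. Provable efficiency of guidance in diffusion models for general data distribution. *ICML*, 2025.
- Lin, Z. and Lee, K. Dual operating modes of in-context learning. *ICML*, 2024.
- Liu, M. In-context fixation: When demonstrated labels override semantics in few-shot classification. arXiv:2605.08295, 2026.
- Liu, R. and Yang, J. Unlabeled data can provably enhance in-context learning of Transformers. arXiv:2601.10058, 2026.
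- Lyu, X., et al. Z-ICL: Zero-shot in-context learning with pseudo-demonstrations. *ACL*, 2023.
- Min, S., et al. Rethinking the role of demonstrations: What makes in-context learning work? *EMNLP*, 2022.
- Ortega, P. A., et al. Shaking the foundations: Delusions in sequence models for interaction and control. arXiv:2110.10819, 2021.
- Pan, J., et al. What in-context learning "learns" in-context: Disentangling task recognition and task learning. *Findings of ACL*, 2023.
- Qiu, T., Ismail, A. H., He, Z., and Feng, S. Self-improvement as coherence optimization: A theoretical account. arXiv:2601.13566, 2026.

## A Proof Tools

Constants may depend on the centers, weights, $d$, $\sigma_x$ and $\sigma_y$, except in D.1 and D.2, where they are absolute.

### A.1 Martingale Facts

- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $u$ with probability at most $1/u$.
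- **Hájek–Rényi inequality (Chow, 1960).** For a square-integrable martingale with $N_0=0$ and constants $0<c_1\le c_2\le\cdots$,
$$P(\exists k:|N_k|\ge c_k)\le\sum_k\mathbb E(N_k-N_{k-1})^2/c_k^2.$$
In particular, bounded increment variances imply $N_k/k\to0$ almost surely.
- **Lévy's zero–one law.** For an event $E$ determined by the whole sequence, $P(E\mid S_k)\to1_E$ almost surely.

### A.2 One-Step Identities

Fix a reference group $m$. Put $z_k=A_{k-1}x_k/s_k$ and $r_{j,k}=\langle w_j-w_m,z_k\rangle$, so that $|r_{j,k}|\le2\|x_k\|/\sigma_y$. Since $\tilde w_{j,k}-\tilde w_{m,k}=A_k(w_j-w_m)$, a self-generated label has the form
$$y_k=\langle\tilde w_{m,k-1},x_k\rangle+s_k(\zeta_k+\beta_k).$$
Under sampling, $\beta_k=r_{J,k}$ with $J\sim\tilde\pi_{\cdot,k}$, and $\zeta_k$ is an independent standard Gaussian. Under greedy labeling, $\beta_k=\sum_j\tilde\pi_{j,k}r_{j,k}$ and $\zeta_k=0$. In both cases, given the inputs and the earlier labels,
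$$\mathbb E|\beta_k|^i\le(1-\tilde\pi_{m,k})(2\|x_k\|/\sigma_y)^i,\qquad i=1,2.\tag{2}$$
By (1), the label adds
$$r_{j,k}(\zeta_k+\beta_k)-r_{j,k}^2/2\tag{3}$$
to the log-odds of $j$ against $m$. The Sherman–Morrison formula gives
$$\tilde w_{m,k}-\tilde w_{m,k-1}=\sigma^2z_k(\zeta_k+\beta_k),\qquad \sigma^2z_kz_k^\top=A_{k-1}-A_k.\tag{4}$$
The second identity telescopes to $\sigma^2\sum_{i>l}z_iz_i^\top\preceq A_l$. Cauchy–Schwarz and $\beta_i^2\le\sum_jr_{j,i}^2$ then give
$$\Big\|\sigma^2\sum_{l<i\le k}z_i\beta_i\Big\|\le\sigma\|A_l\|^{1/2}\Big(\sum_{l<i\le k}\beta_i^2\Big)^{1/2}\le2\sqrt M\,\|A_l\|.\tag{5}$$

## B Proof of Theorem 4.1

At $\sigma=0$, the vector $p(k)$ is a Markov chain. Fix $m$, and let $\ell_j=\log(p_j/p_m)$ and $\omega=\sum_{j\ne m}e^{\ell_j}$. The increment of $\ell_j$ is $\langle\mu_j-\mu_m,x\rangle/\sigma_x^2$ plus (3). We have $1-\tilde\pi_m\le\omega e^{2\|x\|/\sigma_x^2}$. By (2), the increment therefore has
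$$\text{conditional mean }g_{jm}(0)+O(\omega),\qquad\text{conditional variance }O(1).\tag{6}$$
Let $U_m(L)=\{p:\ell_j\le-L\text{ for all }j\ne m\}$.

**Step 1: one input can create a large lead.** For all $L,L'>0$, the chain moves from any state with $\max_j\ell_j\le L'$ into $U_m(2L)$ with probability at least some $c(L,L')>0$.

To see this, take $x$ within distance $1$ of $T\mu_m$, an event of positive probability. The centers are distinct unit vectors, so for large $T$ this input lowers every $\ell_j$, $j\ne m$, by at least a constant times $T$. By (2), $\mathbb E[|\beta|\mid x]\to0$ uniformly as $T\to\infty$. Hence $|\zeta+\beta|\le2$ with conditional probability at least $1/2$. In that case (3) is at most $(\zeta+\beta)^2/2\le2$. A large $T$ proves the claim.

**Step 2: only a group with positive drift erodes a large lead.** Suppose $\kappa=\min_{j\ne m}|g_{jm}(0)|>0$. Start in $U_m(2L)$, and let $\tau$ be the exit time from $U_m(L)$. For large $L$, the means in (6) are within $\kappa/2$ of $g_{jm}(0)$ until $\tau$.

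By the Hájek–Rényi inequality, with probability $1-O(1/L)\ge1/2$, the martingale parts of all the $\ell_j$ stay below $L+\kappa k/4$ in absolute value. On this event, for $k\le\tau$,
$$\ell_j(k)<-L-\kappa k/4\quad\text{if }g_{jm}(0)<0,$$
$$\ell_j(k)>\ell_j(0)-L+\kappa k/4\quad\text{if }g_{jm}(0)>0.$$
If $m$ is a trap, then $\tau=\infty$ and $p_m\to1$.

Otherwise $\tau<\infty$. At time $\tau$, let $j$ be the heaviest group with $g_{jm}(0)>0$. Its log-weight is within $L$ of the largest log-weight. Also, $g_{jm}(0)>0$ forces $\langle\mu_j,\mu_\alpha\rangle>\langle\mu_m,\mu_\alpha\rangle$.

**Step 3: conclusion.** Let $m$ be a trap and $\delta>0$. By Steps 1 and 2, the probability of $p_m\to1$ is bounded away from zero over all starting states with $p_m\ge\delta$. Thus $q_m>0$. By Lévy's law, $p_m\to1$ almost surely on $\{\limsup p_m>0\}$. This proves (a).

For (b), choose $L$ large enough for every $m$. From any state, apply Step 1 to the heaviest group, and then alternate Steps 2 and 1. Each round either ends in lock-in at a trap or strictly increases $\langle\mu_m,\mu_\alpha\rangle$, so there are at most $M$ rounds. The probability of locking into some trap is therefore bounded away from zero over all states. By Lévy's law, it equals one. ∎

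## C Proof of Theorem 4.2

**Lemma C.1 (A Linear Lead Lasts).** Let $m$ be a permanent trap and $\kappa_0,\gamma>0$. Let the first $n$ labels be functions of $x_1,\ldots,x_n$ and independent randomness, and let later labels follow either rule. Let $E$ be the event that $p_j(n)/p_m(n)\le e^{-\kappa_0n}$ for all $j\ne m$. As $n\to\infty$ and $n\sigma\to0$ with $\sigma>0$,
$$P\Big(E\text{ and }\sup_{k>n}\|\hat w_k-\tilde w_{m,n}\|>\gamma\Big)\to0.$$

*Proof.* Choose $T$ with $(2+2\sqrt M)/(1+T\sigma_x^2/\sigma_y^2)<\gamma/2$, and put $K=\lfloor T/\sigma^2\rfloor$. Let $g_j^\epsilon$ be $g_{jm}$ with the factor $\frac12$ replaced by $\frac12-\epsilon$. By compactness, we can fix $\epsilon>0$ and $0<\kappa\le\kappa_0/4$ such that $g_j^\epsilon\le-4\kappa$ on $[0,T]$ for all $j\ne m$.

**The inputs.** For $j\ne m$, define
$$D_{j,k}=(X_{j,k}-X_{m,k})-(X_{j,n}-X_{m,n})-(\tfrac12-\epsilon)\sum_{n<i<k}r_{j,i}^2.$$
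This depends only on the inputs. By (4),
$$\sum_{i\le k}r_{j,i}^2=(w_j-w_m)^\top G_k(\sigma_y^2I+\sigma^2G_k)^{-1}(w_j-w_m).$$
The strong law for $\sum_{i\le k}x_i$ and $G_k$ now gives, uniformly over $n<k\le K$,
$$D_{j,k}=kg_j^\epsilon(k\sigma^2)-ng_j^\epsilon(n\sigma^2)+o(k)=(k-n)g_j^\epsilon(k\sigma^2)+o(k).$$
The last step uses $n\sigma^2\to0$ and the Lipschitz continuity of $g_j^\epsilon$ on $[0,T]$. Hence, with probability tending to one,
$$D_{j,k}\le-4\kappa(k-n)+\kappa k\quad\text{and}\quad\|x_k\|\le k\qquad(n<k\le K),$$
and also $(2+2\sqrt M)\|A_K\|<\gamma/2$. Condition on such an input sequence and on first labels for which $E$ holds.

**The labels.** Dropping indices, (3) is at most
$$-(\tfrac12-\epsilon)r^2+(r\zeta-\epsilon r^2/2)+\beta^2/(2\epsilon).$$
Let $B_{j,k}=\sum_{n<i\le k}(r_{j,i}\zeta_i-\epsilon r_{j,i}^2/2)$. Under either rule, $e^{\epsilon B_{j,k}}$ is a supermartingale. By Ville's inequality, all $B_{j,k}$ stay below $\kappa n$ with probability at least $1-Me^{-\epsilon\kappa n}$.

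Let $\tau$ be the first $k>n$ at which some $B_{j,k}>\kappa n$ or $\sum_{n<i\le k}\beta_i^2>1$. For $n<k\le\tau\wedge K$ and large $n$,
$$\log\frac{\tilde\pi_{j,k}}{\tilde\pi_{m,k}}\le-4\kappa n+D_{j,k}+\kappa n+\frac1{2\epsilon}\le-\kappa k.$$
By (2),
$$\mathbb E\sum_{n<k\le\tau\wedge K}\beta_k^2\le\frac{4M}{\sigma_y^2}\sum_{k>n}k^2e^{-\kappa k}\to0.$$
Markov's inequality shows that $\tau>K$ with probability tending to one.

**The predicted function.** By (4), the martingale $\sigma^2\sum_{i>n} z_i\zeta_i$ has total variance at most $d\sigma^2$. Its supremum therefore tends to zero in probability.

On $\{\tau>K\}$, (5) shows that the $\beta_i$ move $\tilde w_{m,k}$ by at most $\sigma$ up to time $K$, and by at most $2\sqrt M\|A_K\|$ afterwards. Finally, $\|\hat w_k-\tilde w_{m,k-1}\|$ is at most $2Me^{-\kappa n}$ for $n<k\le K$, and at most $2\|A_K\|$ for $k>K$. These bounds sum to at most $\gamma/2+o(1)$. ∎

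*Proof of Theorem 4.2.* Couple all values of $\sigma$ by using the same inputs, the same $\zeta_k$, and the same uniform variables to select the sampled groups. For fixed $n$, induction shows that all quantities up to step $n+1$ converge almost surely to their values at $\sigma=0$. In particular, $\tilde w_{m,n}\to w_m$.

At $\sigma=0$, on the event $p_m\to1$, (6) and the martingale strong law give $n^{-1}\log(p_j(n)/p_m(n))\to g_{jm}(0)<0$. Take $0<\kappa_0<\min_{j\ne m}|g_{jm}(0)|$. Then $\liminf_n\liminf_\sigma P(E)\ge q_m$, and Lemma C.1 with $\gamma/2$ gives the lower bound.

For the upper bound, let $\gamma<\gamma_0=\min_{j\ne m}(1-\langle w_j,w_m\rangle)$. At $\sigma=0$,
$$\|\hat w_{n+1}-w_m\|\ge\langle w_m,w_m-\hat w_{n+1}\rangle\ge\gamma_0(1-\tilde\pi_{m,n+1}).$$
By Theorem 4.1(a), $p_m\to0$ with probability $1-q_m$. On that event, $\tilde\pi_{m,n+1}\to0$ in probability. The coupling gives $\limsup_n\limsup_\sigma P(\|\hat w_{n+1}-w_m\|\le\gamma)\le q_m$. ∎

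## D Derivation of the Power Law

### D.1 A Uniform One-Step Estimate

**Lemma D.1.** There is an absolute $h_0>0$ with the following property. Let $\sigma=0$, $h\le h_0$ and $0<\lambda\le1$. Let $p^+$ be the state after one sampling step from $p$, and put $N^2=I_x(p)+I_y(p)$. Then
$$\mathbb E(p_\alpha^+)^\lambda=p_\alpha^\lambda\Big[1+\frac{\lambda N^2}{2}\big(\lambda-\theta(p)+O(h)\big)\Big].$$

*Proof.* **Change of measure.** Let $\mathbb E_\alpha$ refer to a true example $x=\mu_\alpha+\sigma_x\eta$, $y=\langle w_\alpha,x\rangle+\sigma_y\xi$, where $\eta$ and $\xi$ are independent standard Gaussians. Put
$$u_m=\frac{\mu_m-\mu_\alpha}{\sigma_x},\qquad v_m=\frac{\sigma_x(w_m-w_\alpha)}{\sigma_y},\qquad r_m=\langle v_m,\eta+\mu_\alpha/\sigma_x\rangle.$$
The input and label log-likelihood ratios of $m$ against $\alpha$ are
$$U_m=\langle u_m,\eta\rangle-\|u_m\|^2/2,\qquad V_m=r_m\xi-r_m^2/2.$$
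Let $Z=\sum_mp_me^{U_m}$ and $R=\sum_mp_me^{U_m+V_m}$. Then $\mathbb E_\alpha[R\mid x]=Z$, $\mathbb E_\alpha Z=1$, and $p_\alpha^+=p_\alpha/R$. Given $x$, the sampled label has density $R/Z$ with respect to the true label. Therefore, for every $h$,
$$\mathbb E(p_\alpha^+/p_\alpha)^\lambda=\mathbb E_\alpha\frac{R^{1-\lambda}}Z=1+\lambda\,\mathbb E_\alpha F(R,Z),\qquad F(R,Z)=\frac{R^{1-\lambda}-R}{\lambda Z}.\tag{7}$$

**Linearization.** Let $n_m^2=\|u_m\|^2+\|v_m\|^2\le8h^2$, and let bars denote averages under $p$. Thus $I_x=\|\bar u\|^2$, $I_y=\|\bar v\|^2$ and $N\le3h$. Unit norms give
$$\sum_mp_m\|\mu_m-\mu_\alpha\|^2=2\langle\mu_\alpha,\mu_\alpha-\bar\mu\rangle\le2\|\bar\mu-\mu_\alpha\|,$$
and likewise for $w$. Hence $\sum_mp_mn_m^2\le3hN$. This inequality makes the estimate uniform over all priors.

For $m\ne\alpha$, let $W_m=1+\eta_1^2+\eta_2^2+\xi^2$, where $\eta_1,\eta_2$ are the components of $\eta$ along $u_m,v_m$. By Hölder's inequality, $\mathbb E_\alpha e^{W_m/8}\le C$. For $h\le1$,
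$$|U_m|+|V_m|\le Cn_mW_m,\qquad \|u_m\|^2+r_m^2\le Cn_m^2W_m.$$
Take $h_0$ small and use $|e^z-1-z|\le z^2e^{|z|}$. With errors measured in $L^6$,
$$e^{U_m}=1+\langle u_m,\eta\rangle+O(n_m^2),\qquad e^{U_m+V_m}=1+\langle u_m,\eta\rangle+r_m\xi+O(n_m^2).$$
Averaging over $m$ and using $|\langle\bar v,\mu_\alpha\rangle|/\sigma_x\le hN$ gives
$$Z-1=\langle\bar u,\eta\rangle+O(hN),\qquad R-1=\langle\bar u,\eta\rangle+\langle\bar v,\eta\rangle\xi+O(hN).$$
Both have $L^6$ norm $O(N)$, and
$$\mathbb E_\alpha(R-1)^2=N^2+O(hN^2),\qquad \mathbb E_\alpha(R-1)(Z-1)=I_x+O(hN^2).$$

**Taylor expansion.** Let $\Gamma=\max\{R,1/R,Z,1/Z\}$. For small $h_0$, the variables $e^{\pm U_m}$ and $e^{\pm(U_m+V_m)}$ are bounded in $L^{16}$. By Jensen's inequality, so is $\Gamma$.

On the segment from $(1,1)$ to $(R,Z)$, all third derivatives of $F$ are at most $C\Gamma^8$ in absolute value. This is uniform in $\lambda$, because $|z^{-\lambda}-1|/\lambda\le|\log z|\max\{1,1/z\}$. Thus
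$$F=-(R-1)-\frac{1-\lambda}2(R-1)^2+(R-1)(Z-1)+O\big(\Gamma^8(|R-1|+|Z-1|)^3\big).$$
By Cauchy–Schwarz, the remainder has expectation $O(N^3)=O(hN^2)$. We conclude that
$$\mathbb E_\alpha F=I_x-\frac{1-\lambda}2N^2+O(hN^2)=\frac{N^2}2\big(\lambda-\theta(p)+O(h)\big).\qquad∎$$

### D.2 Proofs of Theorem 5.1 and Corollary 5.2

By Theorem 4.1(a) and bounded convergence, $\mathbb E\,p_\alpha(k)^\lambda\to q_\alpha$ for every $\lambda>0$. At $\lambda=1$, (7) equals $\mathbb E_\alpha[1/Z]\ge1$. Hence $p_\alpha$ is a submartingale and $q_\alpha\ge\pi_\alpha$. Taking $C\ge2/h_0$, this already proves the theorem when $h>h_0$.

Now let $h\le h_0$, with $C$ also at least the constant in Lemma D.1.

- If $\lambda=\theta_--Ch>0$, then $p_\alpha^\lambda$ is a supermartingale, so $q_\alpha\le\pi_\alpha^\lambda$. Otherwise the upper bound is trivial.
- If $0<\lambda\le1$ and $\lambda\ge\theta_++Ch$, then $p_\alpha^\lambda$ is a submartingale, so $q_\alpha\ge\pi_\alpha^\lambda$. Take the infimum of such $\lambda$. If none exists, use $q_\alpha\ge\pi_\alpha$.

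This proves Theorem 5.1. In Corollary 5.2(a), $I_y=\rho I_x$ identically, so $\theta_\pm=\theta$.

For (b), put $\delta=\sqrt{8(\log M)/d}$. Independent uniform unit vectors satisfy $P(|\langle u,v\rangle|>\delta)\le2e^{-d\delta^2/2}$. By a union bound, with probability at least $1-2/M^2$,
$$\big|\langle\mu_m-\mu_\alpha,\mu_j-\mu_\alpha\rangle-(1+1_{m=j})\big|\le3\delta\qquad(m,j\ne\alpha),$$
and likewise for $w$. Since $p$ is nonnegative, both $\|\bar\mu-\mu_\alpha\|^2$ and $\|\bar w-w_\alpha\|^2$ lie within a factor $1\pm3\delta$ of $\sum_{m,j\ne\alpha}p_mp_j(1+1_{m=j})$. Thus $\theta_\pm=\theta+O(\delta)$ if $\delta\le1/6$. For larger $\delta$ this is trivial. ∎

### D.3 Proof of Proposition 5.3

Let $j$ be the other group and $a=\|\mu_\alpha-\mu_j\|^2/(2\sigma_x^2)$. Then $W=\langle\mu_\alpha-\mu_j,x\rangle/\sigma_x^2\sim\mathcal N(a,2a)$. By (3), one greedy step changes $\log(p_\alpha/p_j)$ by
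$$\Delta=W+\rho W^2(\tilde\pi_\alpha-\tfrac12).$$
If $2\lambda\rho a<1$, dominated convergence gives
$$\lim_{p_\alpha\to0}\mathbb Ee^{\lambda\Delta}=\mathbb Ee^{\lambda W-\lambda\rho W^2/2}.$$
As $a\to0$, the right side is $1+\lambda a(1+\lambda-\rho)+o(a)$, which is below $1$ for large $\sigma_x$. Hence $(p_\alpha/p_j)^\lambda$ is a supermartingale until $p_\alpha$ exceeds some $p_0\in(0,1)$ that does not depend on $\pi_\alpha$. Success requires exceeding $p_0$. By Ville's inequality, this has probability $O(\pi_\alpha^\lambda)$. ∎

## E Proof of Theorem 6.1

Let $\bar x=\frac1n\sum_{i\le n}x_i$. At $\sigma=0$, the unnormalized log-weight of group $m$ after $S^u$ is
$$\Lambda_m(u)=\log\pi_m+\sum_{i\le n}\Big[\frac{\langle\mu_m,x_i\rangle}{\sigma_x^2}+\frac{u\langle w_m,x_i\rangle-\langle w_m,x_i\rangle^2/2}{\sigma_y^2}\Big].$$
By Lemma 3.1, positive $\sigma$ changes the log-weights by $O_P(n^2\sigma^2)$ and the centers by $O_P(n\sigma^2)$. Both errors vanish, uniformly over $u\in[-1,1]$ and over the queries $x_i$.

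Unit norms give $\mathbb E\langle w_m,x\rangle^2=\sigma_x^2+c_m^2$. By the law of large numbers, uniformly in $u$,
$$\frac{u^2}2-\frac{\sigma_y^2}n\Lambda_m(u)\to\Phi_m(u)+\frac{\sigma_x^2}2-\frac{\sigma_y^2}{\sigma_x^2}.\tag{8}$$

**Predictions follow the leading group.** For $m\ne j$, the function $\Lambda_m-\Lambda_j$ is affine. Its slope $n\langle w_m-w_j,\bar x\rangle/\sigma_y^2$ is Gaussian with standard deviation of order $\sqrt n$. With probability tending to one, all these slopes exceed $n^{1/3}$ in absolute value. The set where some $|\Lambda_m-\Lambda_j|\le n^{1/4}$ is then a union of at most $M^2$ intervals of length at most $2n^{-1/12}$. It contains a vanishing fraction of the grid.

A query $x_i$ changes the log-weights by $O(\max_i\|x_i\|)=O_P(\log n)$. Outside the exceptional set, we therefore have
$$f(u)=\langle w_{m(u)},\bar x\rangle+o_P(1)$$
uniformly, where $m(u)$ maximizes $\Lambda_m(u)$. On the exceptional set, $f=O_P(1)$ uniformly.

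**The sweep finds $c_\alpha$.** The function $u^2/2-(\sigma_y^2/n)\max_m\Lambda_m(u)$ has derivative $u-\langle w_{m(u)},\bar x\rangle$ except at fewer than $M$ points. Up to $o_P(1)$, $H_l$ is a Riemann sum of this derivative. With $\Phi=\min_m\Phi_m$, (8) gives
$$\max_l|H_l-\Phi(u_l)+\Phi(-1)|\to0\quad\text{in probability}.$$
The continuous function $\Phi\ge0$ vanishes only at $c_\alpha$, so $\hat u\to c_\alpha$ in probability.

**The target is kept.** By (8), the prompt $S^{\hat u}$ satisfies
$$n^{-1}\log\big(p_j(n)/p_\alpha(n)\big)\to-\Phi_j(c_\alpha)/\sigma_y^2<0\qquad(j\ne\alpha)$$
in probability. Also $\tilde w_{\alpha,n}\to w_\alpha$. Since $\alpha$ is a permanent trap, Lemma C.1 gives $D:=\sup_{k>n}\|\hat w_k-w_\alpha\|\to0$ in probability.

For greedy labels, (4) and (5) give $\|\hat w_k-\tilde w_{\alpha,n}\|\le2+2\sqrt M$ on every path. Moreover, $\|\tilde w_{\alpha,n}\|\le1+\sigma^2\sigma_y^{-2}\sum_{i\le n}\|x_i\|$ has bounded moments of every order. Hence $\mathbb ED^4\to0$. For every $k>n$, the risk is at most $(\mathbb ED^4)^{1/2}(\mathbb E\|x_1\|^4)^{1/2}$, which tends to zero. ∎
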